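# The Exact Sensing Threshold for Artificial Collective Alignment under Decentralized Partial Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized partially observable mean field control (Dec-POMFC) turns the design of collective behavior into policy optimization. Its guarantees, however, compare against restricted policies over a discounted horizon, and they do not say whether a desired behavior is possible at all. We settle this question for the basic task of the field, the alignment of agents that see only relative headings. Let headings receive Gaussian noise of variance $\sigma^2$, and let each agent measure the mean heading in its own frame at signal-to-noise ratio $\lambda$. We prove that a large swarm can sustain order if and only if
$$\lambda>\lambda_c=\tfrac4\pi\big(e^{\sigma^2}-1\big).$$
The converse covers all policies, including heterogeneous ones with unbounded memory and shared randomness. It is uniform in time and, below $\lambda_c$, extends to every prescribed interaction network of large degree. Above $\lambda_c$, a time-invariant rule that stores one number creates order in $O(\log N)$ steps and keeps it. We also solve the limiting control problem exactly. Finally, we find the threshold for the emergence of order under memoryless policies, which is strictly larger, by a factor tending to $\pi/2$ for weak noise. The main tool is a sharp comparison between phase tracking and a single Gaussian measurement.

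## 1 Introduction

Swarm design seeks local rules that produce a desired global behavior. Cui et al. (2024) cast this task as Dec-POMFC and learned alignment rules for controlled Vicsek and Kuramoto models. In these models an agent never sees its own heading, only the headings of others relative to it. The swarm is thus its own compass, and the signal available to each agent weakens as order is lost. We ask how good the sensors must be for any rule to succeed.

**Alignment & partial observability.** Critical noise levels are classical for fixed interaction rules (Vicsek et al., 1995; Acebrón et al., 2005), also when both the turn and the measured mean are noisy (Grégoire & Chaté, 2004; Pimentel et al., 2008). Thresholds are also known for synchronization games, where agents know their phase and pay for control (Yin et al., 2012; Carmona et al., 2023). Durve et al. (2026) find that particular rules with memory improve order at high noise. Korman et al. (2014) use Fisher information to bound collective estimation of a real number, and they approach the bound by sharing confidences. To our knowledge, no earlier work determines the onset of alignment optimized over all policies.

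**Optimality in mean field control.** Cui et al. (2024) prove near-optimality within a class of shared Lipschitz policies, which are memoryless unless memory is added to the state. Comparisons against asymmetric history-dependent policies are available on finite horizons (Sanjari et al., 2023; Bayraktar & Kara, 2026). The average-cost theory of Bayraktar & Kara (2024) assumes full information. None of these results decides our question. From a disordered start, the limiting system stays disordered under every policy, while a finite swarm can order after about $\log N$ steps. Mean field approximations can fail on this time scale (Yardim et al., 2024), and over longer times agents can signal through the mean field.

**Our contribution.** We (i) solve the limiting alignment problem over all history-dependent policies and find its threshold $\lambda_c$; (ii) show that its value bounds every policy of a large finite swarm, uniformly in time, and that no prescribed network of large degree lowers the threshold; (iii) reach $\lambda_c$ in finite swarms with an explicit rule; and (iv) prove that memoryless policies cannot reach it. The main obstacle is that linear stability of disorder does not exclude a rule that maintains order once it exists. Theorem 2 excludes such rules by a global inequality with the same constant as the linearization.

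## 2 Decentralized Partially Observable Alignment

We define the finite problem, reduce its limit to phase tracking by one agent, and then bound the tracking accuracy. Proofs are given in Appendices A–G.

Headings lie on the unit circle $\mathbb T\subset\mathbb C$. The letter $g$ denotes a standard complex Gaussian, with density $e^{-|z|^2}/\pi$. The letter $w$ denotes $e^{\mathrm i\vartheta}$ with $\vartheta\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Indexed copies are independent. We put
$$r=\mathbb Ew=e^{-\sigma^2/2},\qquad \kappa=\mathbb E|g|=\frac{\sqrt\pi}2,\qquad \lambda_c=\frac{1-r^2}{\kappa^2r^2},\qquad \Lambda=\sqrt{\lambda/\lambda_c}.$$
Constants $c,C>0$ may change from line to line. They may depend on $\sigma$, $\lambda$ and fixed accuracy parameters, but never on $N$, time, the policy or the initial condition.

### 2.1 Cooperative alignment of finitely many agents

Agents $i=1,\dots,N$, $N\ge2$, have headings $x^i_t\in\mathbb T$, observations $y^i_t\in\mathbb C$ and turns $u^i_t\in\mathbb T$, with
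$$m^N_t=\frac1N\sum_i x^i_t,\qquad y^i_t=\sqrt\lambda\,m^N_t\,\bar x^i_t+g^i_t,\qquad x^i_{t+1}=x^i_t\,u^i_t\,w^i_t. \tag{1}$$
The goal is a large polar order parameter $|m^N_t|$. This is the all-to-all version of the Vicsek and Kuramoto problems of Cui et al. (2024), with sensor noise added and with no bound or cost on turning. Our impossibility results also hold when turning is restricted.

A **team policy** makes $u^i_t$ a measurable function of $(i,t,\zeta,y^i_0,\dots,y^i_t)$. The random seed $\zeta$ supplies shared and private randomness. The policy is **memoryless** if $u^i_t$ depends only on $(i,t,\zeta,y^i_t)$.

The seed and the initial headings are independent of the noise but otherwise arbitrary, so agents may even know the initial configuration. In a **disordered start**, the initial headings are i.i.d. uniform and independent of $\zeta$. In an **aligned start**, they all equal $1$.

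### 2.2 Limiting MFC system

In the limit, one representative agent follows (1) with $m^N_t$ replaced by $m_t=\mathbb Ex_t$. Its policy may use its whole history and independent private randomness. Since $m_0,\dots,m_t$ are deterministic, it can compute a posterior for its own heading. The **Bayes rule** chooses $u_t$ so that $u_t\,\mathbb E[x_t\mid y_0,\dots,y_t]$ is real and nonnegative.

Its performance is described by a tracking problem in which $j$ counts steps into the past. Let $\theta_0$ be uniform on $\mathbb T$, let $\theta_{j+1}=\theta_jw_j$, and let $Y_j=b_j\theta_j+g_j$ with $b_j\ge0$. Define
$$F_L(b_1,\dots,b_L)=\mathbb E\big|\mathbb E[\theta_0\mid Y_{1:L}]\big|,\qquad F^+_L(b_1,\dots,b_L)=\mathbb E\big|\mathbb E[\theta_0\mid Y_{1:L},\theta_L]\big|.$$
The limit $F(b)=\lim_LF_L(b,\dots,b)$ exists by Lemma 1. Set $m^*_0=1$ and
$$m^*_t=F^+_t\big(\sqrt\lambda m^*_{t-1},\dots,\sqrt\lambda m^*_0\big),\qquad m^*(\lambda)=\max\{m\in[0,1]:F(\sqrt\lambda m)\ge m\}. \tag{2}$$

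**Theorem 1.** *For every initial law, the Bayes rule maximizes $|m_t|$ in the limiting system at all times $t$ simultaneously. From an aligned start it attains $m_t=m^*_t$, and $m^*_t$ decreases to $m^*(\lambda)$.*

The rule is therefore optimal for every objective that increases with the order parameters, whether discounted or averaged.

### 2.3 Reduction to one Gaussian measurement

It remains to decide when $m^*(\lambda)>0$. The filter has no closed form, but it can be compared with a single measurement. Let $\phi(h)=\mathbb E\frac{h+g}{|h+g|}$ for $h\in\mathbb C$.

**Theorem 2.** *For all $L$ and $b_1,\dots,b_L\ge0$,*
$$F_L(b_1,\dots,b_L)\le\phi(\sqrt V)\le\kappa\sqrt V,\qquad V=\sum_{j=1}^Lr^{2j}b_j^2 .$$

So an arbitrarily long history is worth at most one fresh measurement of signal-to-noise ratio $V$. A second-moment bound would miss the factor $\kappa$. Our proof instead controls all tests between all pairs of headings.

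**Corollary 1.** *We have $m^*(\lambda)=0$ for $\lambda\le\lambda_c$ and $m^*(\lambda)>0$ for $\lambda>\lambda_c$. As $\lambda\downarrow\lambda_c$, $m^*(\lambda)=\Theta(\sqrt{\lambda-\lambda_c})$.*

## 3 Alignment in Finite Swarms

**Guarantees uniform in time.** Over long horizons, agents can become correlated in complicated ways. We avoid describing these correlations by showing that no past is a better starting point than perfect alignment.

**Theorem 3.** *For every $L\ge1$ and $\varepsilon>0$ there are $c,C$ such that, for all team policies, initial conditions and $t\ge L$,*
$$\mathbb P\big(|m^N_t|>m^*_L+\varepsilon\big)\le Ce^{-cN}.$$
*If all agents use the limiting Bayes rule from an aligned start, then $m^N_t\to m^*_t$ in probability for each $t$.*

**Interaction networks.** Now let agent $i$ measure a local mean $m^i_t=\sum_jA^t_{ij}x^j_t$ in place of $m^N_t$. The matrices $A^t$ are deterministic and nonnegative, with row and column sums at most $1$. Random networks drawn independently of the noise, such as random geometric graphs, are covered by conditioning.

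**Theorem 4.** *Let $\lambda<\lambda_c$, and let all weights satisfy $A^t_{ij}\le1/n$ for some $n\ge2$. For all team policies, initial conditions and times,*
$$\frac1N\sum_i\mathbb E|m^i_t|^2\le C\Big(e^{-ct}+\frac{\log n}n\Big),$$
*where $c,C$ depend only on $\sigma$ and $\lambda$.*

In system (1), this gives $\mathbb E|m^N_t|^2=O(\log N/N)$ after $O(\log N)$ steps. Independent uniform headings give $1/N$.

**A rule that reaches the threshold.** The Bayes rule needs the limiting flow, and so the initial law. The following rule needs neither, and it uses no clock and no knowledge of $N$.

> **Algorithm 1 (confidence rule).** Each agent stores a number $\chi\ge0$, initially $0$. On observing $y$, it turns by $u=\dfrac{r\chi+y}{|r\chi+y|}$ and sets $\chi\leftarrow|r\chi+y|$.

This is a Vicsek update in which an agent weights its own heading by the discounted length of its previous resultant. The confidence is never communicated.

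**Theorem 5.** *There are $\lambda_1>\lambda_c$ and $c_0>0$, depending only on $\sigma$, with the following property. For $\lambda\in(\lambda_c,\lambda_1]$, any initial headings and all $t$, Algorithm 1 satisfies*
$$\mathbb P\big(|m^N_t|<c_0\sqrt{\lambda-\lambda_c}\big)\le Ce^{-ct/\log N}+Ce^{-cN^{1/3}}.$$

For $\lambda>\lambda_1$, agents can simulate the sensor $\lambda_1$ by rescaling $y$ and adding private Gaussian noise. Combining this with Corollary 1 and Theorem 3 gives the main result.

**Corollary 2.** *Fix any initial conditions, and let $R^N=\sup\limsup_{t\to\infty}\mathbb E|m^N_t|$, with the supremum over all team policies. If $\lambda\le\lambda_c$, then $R^N\to0$. If $\lambda>\lambda_c$, then*
$$0<\liminf_NR^N\le\limsup_NR^N\le m^*(\lambda),$$
*and both limits are $\Theta(\sqrt{\lambda-\lambda_c})$ as $\lambda\downarrow\lambda_c$.*

## 4 Comparison with Memoryless Policies

Let $\lambda_0$ be the unique solution of $r\,\mathbb E|1+\sqrt{\lambda_0}\,g|=1$. The **weighted Vicsek rule** is $u=(1+\sqrt\lambda y)/|1+\sqrt\lambda y|$. Let $\tau_\delta$ be the first time at which $|m^N_t|>\delta$.

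**Theorem 6.**

1. *We have $\lambda_0>\lambda_c$, and $\lambda_0/\lambda_c\to\pi/2$ as $\sigma\to0$.*
2. *Let $\lambda<\lambda_0$ and $\delta>0$. From a disordered start, every memoryless team policy has $\mathbb P(\tau_\delta\le e^{cN})\le Ce^{-cN}$.*
3. *Let $\lambda>\lambda_0$. For some $\delta>0$, the weighted Vicsek rule from a disordered start has $\mathbb P(\tau_\delta>t)\le Ce^{-ct/\log N}$ for all $t\le N$.*
4. *There is $\lambda_2>\lambda_c$ such that, for $\lambda\le\lambda_2$, the supremum of $\limsup_t\mathbb E|m^N_t|$ over memoryless team policies and initial conditions tends to $0$ as $N\to\infty$.*

Thus no memoryless rule creates order with a weaker sensor than the weighted Vicsek rule needs, except after exponentially long times. For $\sigma=0.02$, the heading noise used by Cui et al. (2024), we get $\lambda_c\approx5.1\cdot10^{-4}$ and $\lambda_0\approx8.0\cdot10^{-4}$. Between these values, one stored number reduces the time to order from exponential to logarithmic in $N$. Further memory does not lower the threshold.

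## 5 Conclusion and Discussion

For planar alignment under Gaussian noise, we have found the exact sensing quality at which collective order becomes possible, and a simple rule that works down to it. The value $m^*(\lambda)$ bounds what any learning algorithm can achieve on this task.

Several questions remain. We attain $m^*(\lambda)$ when $N\to\infty$ before $t\to\infty$. In the opposite order we determine the threshold and the critical exponent, but not the exact value. We do not know whether memoryless agents can maintain existing order for $\lambda_2<\lambda<\lambda_0$. Networks that depend on the agents' own motion, and headings in higher dimensions, are not covered.

## References

- J. A. Acebrón, L. L. Bonilla, C. J. Pérez Vicente, F. Ritort, R. Spigler. The Kuramoto model: A simple paradigm for synchronization phenomena. *Rev. Mod. Phys.*, 2005.
- B. Andrews, J. Clutterbuck. Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. *Anal. PDE*, 2013.
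- D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
- E. Bayraktar, A. D. Kara. Infinite horizon average cost optimality criteria for mean-field control. *SIAM J. Control Optim.*, 2024.
- E. Bayraktar, A. D. Kara. Mean-field control with a common hidden state under decentralized observations. arXiv:2606.19639, 2026.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- R. Carmona, Q. Cormier, H. M. Soner. Synchronization in a Kuramoto mean field game. *Comm. Partial Differential Equations*, 2023.
- K. Cui, S. Hauck, C. Fabian, H. Koeppl. Learning decentralized partially observable mean field control for artificial collective behavior. *ICLR*, 2024. arXiv:2307.06175.
- J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
- M. Durve, S. Succi, A. Celani. Noise-resilient collective order through temporal memory in self-propelled particles. arXiv:2611.03003, 2026.
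- W. Evans, C. Kenyon, Y. Peres, L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
- G. Grégoire, H. Chaté. Onset of collective and cohesive motion. *Phys. Rev. Lett.*, 2004.
- A. Korman, E. Greenwald, O. Feinerman. Confidence sharing: An economic strategy for efficient information flows in animal groups. *PLoS Comput. Biol.*, 2014.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- J. A. Pimentel, M. Aldana, C. Huepe, H. Larralde. Intrinsic and extrinsic noise effects on phase transitions of network models with applications to swarming systems. *Phys. Rev. E*, 2008.
- S. Sanjari, N. Saldi, S. Yüksel. Optimality of independently randomized symmetric policies for exchangeable stochastic teams with infinitely many decision makers. *Math. Oper. Res.*, 2023.
- T. Vicsek, A. Czirók, E. Ben-Jacob, I. Cohen, O. Shochet. Novel type of phase transition in a system of self-driven particles. *Phys. Rev. Lett.*, 1995.
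- B. Yardim, A. Goldman, N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.
- H. Yin, P. G. Mehta, S. P. Meyn, U. V. Shanbhag. Synchronization of coupled oscillators is a game. *IEEE Trans. Automat. Control*, 2012.

## A Optimality of the Bayes Rule

Throughout, $\mathcal F_t$ is generated by $\zeta$, the initial headings and all noise before time $t$. For $h\in\mathbb C^k$, the density of $h+g$ relative to a standard Gaussian vector $g$ is
$$\ell_h(y)=\exp\big(2\operatorname{Re}\langle h,y\rangle-|h|^2\big),\qquad\text{and}\qquad\mathbb E\,\ell_h(g)^2=e^{2|h|^2}. \tag{3}$$
The relative entropy between the laws of $h+g$ and $h'+g$ is $|h-h'|^2$.

**Lemma 1.** *The functions $F_L$ and $F_L^+$ are continuous and nondecreasing in each argument. For some $q=q(\sigma)\in(0,1)$, and with the first $L$ arguments in common,*
$$F_L\le F_{L+1}\le F^+_{L+1}\le F^+_L\le F_L+2q^L.$$
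*The same holds with $\theta_0^2$ in place of $\theta_0$ in the definitions.*

*Proof.* A smaller amplitude is simulated by rescaling and adding noise, which gives monotonicity. Each function equals $\sup_v|\mathbb E\theta_0v|$ over functions $v$ of the data with $|v|\le1$. The joint law is continuous in $b$ in total variation, which gives continuity. The first three inequalities follow from Jensen's inequality and the Markov property at $\theta_L$.

Let $p$ be the density of $w$, and put $q=1-\min p/\max p$. Given $Y_{1:L}$, the sequence $\theta_L,\dots,\theta_0$ is a Markov chain. Its transition densities are proportional to $p(\theta_{j-1}\bar\theta_j)$ times a function of $\theta_{j-1}$. Each kernel therefore dominates $1-q$ times a probability measure that does not depend on $\theta_j$. By coupling, changing $\theta_L$ changes the conditional law of $\theta_0$ by at most $q^L$ in total variation. This gives the last inequality. ∎

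In particular, $F$ exists, is continuous, and satisfies $F_L\le F\le F_L^+$ at constant arguments. We say that an agent is **shown** a sequence $(a_s)$ if it observes $y_s=\sqrt\lambda a_s\bar x_s+g_s$.

**Lemma 2.** *Let an agent be shown a deterministic sequence $a_0,\dots,a_{L-1}$. Put $\xi_s=x_0w_0\cdots w_{s-1}$ and $\tilde y_s=\sqrt\lambda|a_s|\xi_s+\tilde g_s$, with independent standard Gaussians $\tilde g_s$. Under any policy whose seed is independent of $x_0$,*
$$|\mathbb Ex_L|\le\mathbb E\big|\mathbb E[\xi_L\mid\tilde y_{0:L-1}]\big|\le F^+_L\big(\sqrt\lambda|a_{L-1}|,\dots,\sqrt\lambda|a_0|\big).$$
*The first inequality is an equality for the Bayes rule, and the second is an equality if $x_0$ is deterministic. Both inequalities also hold for $x_L^2$, $\xi_L^2$ and $\theta_0^2$.*

*Proof.* Condition on the seed. Let $v_s=u_0\cdots u_{s-1}$, so that $x_s=\xi_sv_s$. Write $a_s=|a_s|e_s$ with $e_s\in\mathbb T$. Then
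$$e_s\overline{v_sy_s}=\sqrt\lambda|a_s|\xi_s+e_s\overline{v_sg_s}.$$
Since $v_s$ is determined before $g_s$ is drawn, the last terms are i.i.d. standard Gaussians independent of $\xi$. We take the left side as $\tilde y_s$. Recursively, $y_{0:s}$ and $\tilde y_{0:s}$ determine each other. Hence
$$\mathbb E[x_L\mid y_{0:L-1}]=v_L\,\mathbb E[\xi_L\mid\tilde y_{0:L-1}].$$
This gives the first inequality. The Bayes rule makes the left side nonnegative, so it gives equality. For the second inequality, reveal $\xi_0$, put $\theta_j=\xi_{L-j}$, and use rotation invariance and the symmetry of $w$. The argument for squares is identical. ∎

*Proof of Theorem 1.* The representative agent is shown $(m_s)$. The middle term in Lemma 2 is nondecreasing in each $|a_s|$, again by adding noise. By induction on $t$, the Bayes rule has the largest $|m_t|$. From an aligned start its flow is (2).

Suppose $m_t^*\le\dots\le m_0^*$. Lemma 1 gives
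$$m^*_{t+1}\le F^+_t(\sqrt\lambda m^*_t,\dots,\sqrt\lambda m^*_1)\le m^*_t,$$
so $m_t^*$ decreases to a limit $m_\infty$. For $t\ge L$ we have $m_t^*\le F_L^+(\sqrt\lambda m^*_{t-1},\dots,\sqrt\lambda m^*_{t-L})$. Letting $t\to\infty$ and then $L\to\infty$ gives $m_\infty\le F(\sqrt\lambda m_\infty)$. Conversely, if $m\le F(\sqrt\lambda m)$, then $m^*_t\ge m$ for all $t$ by induction. Hence $m_\infty=m^*(\lambda)$. ∎

## B Gaussian Domination of Phase Tracking

For $z\ne0$,
$$\frac z{|z|}=\frac14\int_0^{2\pi}e^{\mathrm i\alpha}\operatorname{sgn}\operatorname{Re}(e^{-\mathrm i\alpha}z)\,d\alpha,\qquad\text{so}\qquad\phi(h)=\frac14\int_0^{2\pi}e^{\mathrm i\alpha}\operatorname{erf}\big(\operatorname{Re}(e^{-\mathrm i\alpha}h)\big)\,d\alpha. \tag{4}$$
Thus $\phi$ is Lipschitz and commutes with rotations. For $b>0$, $\phi(b)$ is increasing, and $\phi(b)/(\kappa b)$ is strictly decreasing with expansion $1-b^2/4+O(b^4)$. The bound $|\operatorname{erf}x-2x/\sqrt\pi|\le2|x|^3/(3\sqrt\pi)$ gives
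$$|\phi(h)-\kappa h|\le\kappa|h|^3/4. \tag{5}$$

Let $\Phi$ be the real standard normal distribution function. Call a family of laws $(P_\theta)_{\theta\in\mathbb T}$ **$V$-dominated** if
$$\big|\Phi^{-1}(P_\theta f)-\Phi^{-1}(P_{\theta'}f)\big|\le\sqrt{2V}\,|\theta-\theta'| \tag{6}$$
for all $\theta,\theta'$ and all measurable $f$ with values in a compact subinterval of $(0,1)$. Here $|\theta-\theta'|$ is the chord length. By the Neyman–Pearson lemma, the laws of $b\theta+g$ are $b^2$-dominated.

For each pair, (6) is the Gaussian privacy condition of Dong et al. (2022), and Lemma 3 is their composition rule. Lemma 4 is the new step. It combines the transform $\Phi^{-1}$, as in Bakry & Ledoux (1996), with a two-point maximum principle, as in Andrews & Clutterbuck (2013). Comparing a noisy cascade with a simpler channel is in the spirit of Evans et al. (2000).

**Lemma 3.** *If $(P_\theta)$ is $V$-dominated and $(Q_\theta)$ is $V'$-dominated, then $(P_\theta\otimes Q_\theta)$ is $(V+V')$-dominated.*

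*Proof.* We use Blackwell's theorem for two hypotheses (Blackwell, 1953; see also Dong et al., 2022). It states that if $P'f\le\Phi(\Phi^{-1}(Pf)+\mu)$ for all tests $f$, then one Markov kernel maps $\mathcal N(0,1)$ to $P$ and $\mathcal N(\mu,1)$ to $P'$. By approximation, (6) gives this condition for all tests.

Fix $\theta,\theta'$ and apply the theorem to both families. The two product laws are then the images, under one kernel, of two unit-covariance Gaussians on $\mathbb R^2$ at distance $\sqrt{2(V+V')}\,|\theta-\theta'|$. The Neyman–Pearson lemma concludes the proof. ∎

**Lemma 4.** *If $(P_\theta)$ is $V$-dominated, then the family of mixtures $(\mathbb EP_{\theta w})$ is $r^2V$-dominated.*

*Proof.* Fix $f$. Let $G_s$ solve $\partial_sG=\frac12G''$ on $\mathbb R/2\pi\mathbb Z$ with $G_0(\alpha)=P_{e^{\mathrm i\alpha}}f$. Then $G_{\sigma^2}(\alpha)=\mathbb EP_{e^{\mathrm i\alpha}w}f$. The function $\psi_s=\Phi^{-1}(G_s)$ is jointly continuous, is smooth for $s>0$, and solves
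$$\partial_s\psi=\tfrac12\big(\psi''-\psi\,(\psi')^2\big).$$
For $\varepsilon>0$, $s\in[0,\sigma^2]$, $a\in\mathbb R/2\pi\mathbb Z$ and $h\in[0,\pi]$, put
$$D(s,a,h)=\psi_s(a+h)-\psi_s(a-h)-2\sqrt{2V}e^{-s/2}\sin h-\varepsilon s.$$
We have $D\le0$ at $s=0$ by (6), and also at $h\in\{0,\pi\}$.

Suppose that $D$ has a positive maximum. There $s>0$, $0<h<\pi$, $\partial_sD\ge0$ and $\partial_h^2D\le0$. From $\partial_aD=0$, the derivatives $\psi_s'(a+h)$ and $\psi_s'(a-h)$ have a common value $\beta$. The equation for $\psi$ gives
$$\partial_sD=\tfrac12\partial_h^2D-\tfrac12\beta^2\big(\psi_s(a+h)-\psi_s(a-h)\big)-\varepsilon.$$
The difference in parentheses is positive because $D>0$. So $\partial_sD<0$, a contradiction.

Hence $D\le0$. Let $\varepsilon\to0$ and take $s=\sigma^2$. Since $2\sin h$ is the chord between the angles $a\pm h$, this is (6) with $r^2V$. ∎

*Proof of Theorem 2.* Given $\theta_j$, the variable $Y_j$ is independent of $Y_{j+1:L}$. Applying Lemmas 4 and 3 alternately, from $j=L$ downwards, shows that the laws of $Y_{1:L}$ given $\theta_0$ are $V$-dominated.

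Let $z=\mathbb E[\theta_0\mid Y_{1:L}]$. Fix $\alpha$ and write $\theta_0=e^{\mathrm i(\alpha+\vartheta)}$ with $\vartheta$ uniform. Let $G(\vartheta)$ be the conditional probability that $\operatorname{Re}(e^{-\mathrm i\alpha}z)>0$. Then
$$\mathbb E|\operatorname{Re}(e^{-\mathrm i\alpha}z)|=\mathbb E\big[\cos\vartheta\,(2G(\vartheta)-1)\big]=\mathbb E\big[\cos\vartheta\,(G(\vartheta)-G(\pi-\vartheta))\big].$$
The chord between $\vartheta$ and $\pi-\vartheta$ has length $2|\cos\vartheta|$. Also $\sup_x(\Phi(x+\mu)-\Phi(x))=2\Phi(\mu/2)-1$. Therefore (6) gives
$$|G(\vartheta)-G(\pi-\vartheta)|\le\operatorname{erf}(\sqrt V|\cos\vartheta|).$$
Using $|z|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{-\mathrm i\alpha}z)|\,d\alpha$ and (4), we obtain
$$\mathbb E|z|\le\tfrac\pi2\,\mathbb E\big[\cos\vartheta\,\operatorname{erf}(\sqrt V\cos\vartheta)\big]=\phi(\sqrt V)\le\kappa\sqrt V.\qquad∎$$

## C Threshold of the Limiting System

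*Proof of Corollary 1.* Theorem 2 gives $F(\sqrt\lambda m)\le\phi(\Lambda m/\kappa)$, which is less than $\Lambda m$ for $m>0$. So $m^*(\lambda)=0$ if $\Lambda\le1$. If $m^*(\lambda)>0$, then $b=\Lambda m^*(\lambda)/\kappa$ satisfies $\phi(b)/(\kappa b)\ge1/\Lambda$. Hence $m^*(\lambda)=O(\sqrt{\Lambda-1})$ as $\Lambda\downarrow1$.

For the lower bound, take all $b_j=\sqrt\lambda m$ and estimate $\theta_0$ by the direction of $\sum_{j\ge1}r^{j-1}Y_j$. This gives
$$F(\sqrt\lambda m)\ge\operatorname{Re}\mathbb E[\bar\theta_0\phi(h)],\qquad h=m\sqrt{\lambda(1-r^2)}\sum_{j\ge1}r^{j-1}\theta_j.$$
Here $\kappa\,\mathbb E[\bar\theta_0h]=\Lambda m$ and $|h|\le Cm$. By (5), $F(\sqrt\lambda m)\ge\Lambda m-Cm^3$, with $C$ uniform for bounded $\lambda$. For $\Lambda>1$ it follows that $m^*(\lambda)\ge\min\{1,\sqrt{(\Lambda-1)/C}\}$. ∎

## D Approximation Uniformly over Time and Policies

Fix a team policy and a time $s$, and condition on $\mathcal F_s$. Let $a=(a_0,\dots,a_{L-1})$ be a sequence in the unit disk. Let $x^i_l(a)$ be the heading of agent $i$ at time $s+l$ if it is shown $a$ from time $s$ on. Put $\Psi_l(a)=\frac1N\sum_i\mathbb E[x^i_l(a)\mid\mathcal F_s]$, which depends only on $a_0,\dots,a_{l-1}$.

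**Lemma 5.** *For all $L$ and $\varepsilon>0$, with conditional probability at least $1-Ce^{-cN}$,*
$$\big|m^N_{s+l}-\Psi_l(m^N_s,\dots,m^N_{s+l-1})\big|\le\varepsilon\qquad\text{for all }1\le l\le L.$$

*Proof.* Let $\eta=\exp(-N\varepsilon^2/(64L))$. Take an $\eta$-net of the disk with at most $9/\eta^2$ points. For fixed $a$, the variables $x^i_l(a)$ are independent over $i$. By Hoeffding's inequality, their average is within $\varepsilon/2$ of $\Psi_l(a)$ for all $l$ and all sequences in the net, except with probability at most
$$4L(9/\eta^2)^Le^{-N\varepsilon^2/16}\le Ce^{-cN}.$$
By Pinsker's inequality, rounding $a$ to the net changes $\Psi_l$ by at most $\eta\sqrt{2\lambda L}$. This is below $\varepsilon/2$ for large $N$.

The claim therefore holds in the system where agents are shown the rounded mean. By the chain rule, the trajectory laws of that system and of (1) have relative entropy at most $NL\lambda\eta^2$. Pinsker's inequality transfers the claim to (1). ∎

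*Proof of Theorem 3.* Apply Lemma 5 with $s=t-L$ and accuracy $\varepsilon'$. Given $\mathcal F_s$, each agent has a fixed heading and a fixed policy for its future observations. So Lemma 2 applies, and on the event of Lemma 5,
$$|m^N_{s+l}|\le F_l^+\big(\sqrt\lambda|m^N_{s+l-1}|,\dots,\sqrt\lambda|m^N_s|\big)+\varepsilon',\qquad |m^N_s|\le1.$$
Compare this with (2). By monotonicity and continuity, $|m^N_t|\le m^*_L+\varepsilon$ if $\varepsilon'$ is small enough.

For the Bayes rule, take $s=0$. Then $\Psi_l$ is continuous, does not depend on $N$, and maps $(m_0^*,\dots,m^*_{l-1})$ to $m^*_l$. Convergence follows from Lemma 5 by induction. ∎

## E Disorder on Networks

*Proof of Theorem 4.* For random vectors put $\|v\|^2=\frac1N\sum_j\mathbb E|v^j|^2$. Let
$$p_t=\|A^tx_t\|,\qquad S_t=(1-r^2)\sum_{l<t}r^{2(t-1-l)}p_l^2.$$
Fix $t$, and let $L=\lceil\log n/\log(1/q)\rceil$ and $s=\max(0,t-L)$.

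**Hiding one agent.** Let $Q^j$ be the trajectory law when, at times $s\le l<t$, every agent $i$ is shown $m^i_l-A^l_{ij}x^j_l$. The shifts have deterministic moduli, and $\sum_i(A^l_{ij})^2\le1/n$. Applying (3) at each step gives
$$\varepsilon^2:=\max_j\mathbb E\Big(\frac{dQ^j}{d\mathbb P}-1\Big)^2\le e^{2\lambda L/n}-1\le C\frac{\log n}n.$$
Under $Q^j$, the other agents evolve without reference to agent $j$. Given $\mathcal F_s$ and their trajectories, agent $j$ is shown the fixed sequence $a^j_l=m^j_l-A^l_{jj}x^j_l$. By Lemmas 1 and 2 and Theorem 2, the conditional mean of $x^j_t$ has modulus at most
$$H^j=\min\Big\{1,\ \kappa\Big(\lambda\sum_{l=s}^{t-1}r^{2(t-l)}|a^j_l|^2\Big)^{1/2}+2q^{t-s}\Big\}.$$
Under $\mathbb P$, the triangle inequality gives $\|H\|\le\Lambda\sqrt{S_t}+2q^t+3/n$.

**A recursion for the order.** Let $M=(A^t)^\top A^t$ and $f^j=\sum_{k\ne j}M_{jk}x^k_t$. We have $M_{jj}\le1/n$, and $A^t$ has operator norm at most $1$. Hence
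$$\|f\|\le p_t+\frac1n,\qquad p_t^2\le\frac1n+\frac1N\sum_j\mathbb E\operatorname{Re}(x^j_t\bar f^j).$$
The variable $D^j=\operatorname{Re}(x^j_t\bar f^j)-H^j|f^j|$ has nonpositive mean under $Q^j$, and $|D^j|\le2|f^j|$. By Cauchy–Schwarz, $\mathbb ED^j\le2\varepsilon(\mathbb E|f^j|^2)^{1/2}$. Therefore
$$p_t^2\le\tfrac1n+(\|H\|+2\varepsilon)\big(p_t+\tfrac1n\big),\qquad\text{so}\qquad p_t\le\Lambda\sqrt{S_t}+C\big(q^t+\sqrt{\log n/n}\big).$$
Since $\Lambda<1$, convexity of the square gives $p_t^2\le\Lambda S_t+C(q^{2t}+\log n/n)$. Then
$$S_{t+1}=r^2S_t+(1-r^2)p_t^2\le\big(1-(1-\Lambda)(1-r^2)\big)S_t+C\big(q^{2t}+\log n/n\big).$$
Iterating from $S_0=0$ bounds $S_t$, and hence $p_t^2$, as claimed. ∎

## F Order under the Confidence Rule

*Proof of Theorem 5.* Assume $1<\Lambda\le2$ and write $m_t=m^N_t$. By adjusting $C$, we may take $N$ large. Put $z^i_t=\chi^i_tx^i_t$ and $\bar\chi_t=\frac1N\sum_i\chi^i_t$. The variables $\hat g^i_t=x^i_tg^i_t$ are i.i.d. standard Gaussians, independent of the heading noise, and
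$$z^i_{t+1}=w^i_t\big(rz^i_t+\sqrt\lambda\,a_t+\hat g^i_t\big),\qquad x^i_{t+1}=z^i_{t+1}/|z^i_{t+1}|, \tag{7}$$
with $a_t=m_t$. Define
$$Z_t=(1-r^2)\sum_{l<t}r^{2(t-1-l)}a_l,\qquad B_t=(1-r)\sum_{l<t}r^{t-1-l}|a_l|.$$
Note that $|Z_t|\le2B_t$. Let $T=\lceil C_1\log N\rceil$, with $C_1$ large enough for the uses below.

**Step 1: concentration.** Consider (7) with any adapted input $|a_t|\le2$. We claim that, for some $C_0=C_0(\sigma)$, the variable $\eta_t=(|m_t-\Lambda Z_t|-C_0B_t^3)_+$ satisfies
$$\mathbb P\big(\eta_t>x/\sqrt N\mid\mathcal F_s\big)\le Ce^{-cx^2}\qquad\text{whenever }t-s\ge T\text{ and }\bar\chi_s\le N. \tag{8}$$

Given $\mathcal F_{t-1}$, the $x^i_t$ are independent with means $r\phi(rz^i_{t-1}+\sqrt\lambda a_{t-1})$. Hoeffding's inequality controls the deviation of $m_t$ from the average of these means.

Put $\omega^i_l=w^i_l\cdots w^i_{t-2}$, with $\omega^i_{t-1}=1$. Unrolling (7) to time $s$, the argument of $\phi$ is
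$$U^i(a)=\sqrt\lambda\sum_{l=s}^{t-1}r^{t-1-l}\omega^i_la_l+\sum_{l=s}^{t-2}r^{t-1-l}\omega^i_l\hat g^i_l$$
plus a term of modulus $r^{t-s}\chi^i_s$. That term changes the average by $O(1/N)$. Let
$$W=\sup_a\Big|\frac1N\sum_i\phi(U^i(a))-\mathbb E\phi(U^1(a))\Big|,$$
with the supremum over deterministic inputs $|a_l|\le2$.

Maurer's (2016) inequality states that, for $1$-Lipschitz $f:\mathbb R^2\to\mathbb R$, maps $U^i$ into $\mathbb R^2$ and independent random signs,
$$\mathbb E\sup_a\sum_i\epsilon_if(U^i(a))\le\sqrt2\,\mathbb E\sup_a\sum_{i,k}\epsilon_{ik}U^i_k(a).$$
We apply it after symmetrization to the real and imaginary parts of $\phi$. Since $U^i$ is affine in $a$,
$$\mathbb EW\le\frac CN\sum_lr^{t-1-l}\,\mathbb E\Big|\sum_i(\epsilon_{i1}-\mathrm i\epsilon_{i2})\omega^i_l\Big|\le\frac C{\sqrt N}.$$
The noise of one agent changes $W$ by at most $2/N$. McDiarmid's inequality thus gives $W$ a tail as in (8).

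Finally, integrating out the Gaussians gives $\mathbb E\phi(U^1(a))=\mathbb E\phi(h)$, where
$$h=\Big(\sum_{k<t-s}r^{2k}\Big)^{-1/2}\sqrt\lambda\sum_{l=s}^{t-1}r^{t-1-l}\omega^1_la_l.$$
For each fixed $a$ we have $r\kappa\,\mathbb Eh=\Lambda Z_t+O(1/N)$ and $|h|\le\sqrt\lambda B_t/(1-r)$. Now (5) proves (8).

**Step 2: order persists.** Return to $a=m$. With $e_t=m_t-\Lambda Z_t$ and $\rho=1+(1-r^2)(\Lambda-1)$,
$$Z_{t+1}=\rho Z_t+(1-r^2)e_t,\qquad B_{t+1}\le rB_t+(1-r)(2|Z_t|+|e_t|). \tag{9}$$
Fix $\delta>0$ with $10^4C_0\delta^2\le1$. Put $z_*=\sqrt{(\rho-1)/(512C_0)}$ and $\rho_1=(1+\rho)/2$. By Corollary 1, we can choose $\lambda_1>\lambda_c$ so that $\Lambda\le2$, $z_*\le\delta$ and $m^*(\lambda)<\delta/2$ for $\lambda\in(\lambda_c,\lambda_1]$.

Fix $t$ and let $t_0=\max(0,t-N)$. Let $\mathcal G_v$ be the event that
$$|m_l|\le\delta/2,\qquad\eta_l\le N^{-1/3},\qquad\bar\chi_l\le N\qquad\text{for all }t_0+T\le l\le v.$$
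By (7) and Jensen's inequality, $\mathbb Ee^{\bar\chi_l}\le C$ for all $l$. Together with Theorem 3 and (8), this gives $\mathbb P(\mathcal G_t^c)\le Ce^{-cN^{1/3}}$.

We argue deterministically on $\mathcal G_v$, for times $l\le v$. For $l\ge t_0+2T$ we have $B_l\le\delta$, so $9|e_l|\le B_l/2+9N^{-1/3}$. By (9), $X_l=B_l-4|Z_l|$ satisfies
$$X_{l+1}\le rB_l-2(1+r)|Z_l|+9(1-r)|e_l|\le\tfrac{1+r}2X_l+9(1-r)N^{-1/3}.$$
Hence, for $l\ge t_0+3T$,
$$B_l\le4|Z_l|+19N^{-1/3},\qquad|e_l|\le256C_0|Z_l|^3+\eta_l+C/N. \tag{10}$$
The map $z\mapsto\rho z-256C_0z^3$ is increasing on $[0,3\delta]$, and it is at least $\rho_1z$ on $[0,z_*]$. Therefore
$$|Z_{l+1}|\ge\rho_1\min\{|Z_l|,z_*\}-\eta_l-C/N. \tag{11}$$
So on $\mathcal G_t$, once $|Z_l|\ge z_*/2$ at some $l\ge t_0+3T$, this bound persists up to time $t$. Then (10) gives $|m_t|\ge|Z_t|-|e_t|\ge z_*/5$, and $z_*/5\ge c_0\sqrt{\lambda-\lambda_c}$ for a suitable $c_0(\sigma)$.

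**Step 3: order appears.** Let $t_0+3T\le\tau\le t-T$ and $s=\tau-T$. Let $E_\tau\in\mathcal F_{\tau+T}$ be the event that $\mathcal G_{\tau+T}$ fails or $|Z_l|\ge z_*/2$ for some $l\in(\tau,\tau+T]$. We show that $\mathbb P(E_\tau\mid\mathcal F_s)$ is bounded below by a positive constant. We may assume $\bar\chi_s\le N$, since otherwise $E_\tau$ holds.

Let $\Delta$ have modulus $K/\sqrt N$ and the direction of $Z_{\tau+1}$, or direction $1$ if $Z_{\tau+1}=0$. It is $\mathcal F_\tau$-measurable. Let $Q$ be the law under which all $\hat g^i_\tau$ have conditional mean $\sqrt\lambda\Delta$. By (3),
$$\mathbb E\big[(dQ/d\mathbb P)^2\mid\mathcal F_s\big]=e^{2\lambda K^2}.$$

Under $Q$, system (7) holds with standard noise, with $a_\tau=m_\tau+\Delta$ and with $a_l=m_l$ otherwise. Denote the corresponding quantities by $Z',B',\eta'$. Then $|Z'_{\tau+1}|\ge(1-r^2)K/\sqrt N$, and $Z',B'$ differ from $Z,B$ by at most $K/\sqrt N$. On $\mathcal G_{\tau+T}$, for $\tau<l<\tau+T$ and large $N$, we thus have $B'_l\le4|Z'_l|+20N^{-1/3}$ and $|Z_l'|\le3\delta$. So (11) holds for $Z',\eta'$, with $C$ independent of $K$.

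By (8) and Markov's inequality, there is $C_2$, independent of $K$, such that
$$\sum_{j=1}^{T}\rho_1^{-j}\big(\eta'_{\tau+j}+C/N\big)\le C_2/\sqrt N$$
with conditional $Q$-probability at least $1/2$. Choose $K=(C_2+1)/(1-r^2)$.

Suppose that this event and $\mathcal G_{\tau+T}$ both hold. If $|Z'_l|<z_*$ throughout $(\tau,\tau+T]$, then iterating (11) gives $|Z'_{\tau+T}|\ge\rho_1^{T-1}/\sqrt N>z_*$, a contradiction. So $|Z_l|\ge z_*-K/\sqrt N\ge z_*/2$ at some time in this interval. Hence $Q(E_\tau\mid\mathcal F_s)\ge1/2$, and Cauchy–Schwarz gives
$$\mathbb P(E_\tau\mid\mathcal F_s)\ge\tfrac14e^{-2\lambda K^2}.$$

Apply this at times $\tau$ spaced $2T$ apart. The probability that no $E_\tau$ occurs is at most $Ce^{-c\min(t,N)/\log N}$. If one occurs and $\mathcal G_t$ holds, Step 2 gives the required lower bound on $|m_t|$. ∎

## G Threshold for Memoryless Policies

By (3), for $|h|^2\le1/2$,
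$$\mathbb E\big|\ell_h(g)-1-2\operatorname{Re}\langle h,g\rangle\big|\le\big(e^{2|h|^2}-1-2|h|^2\big)^{1/2}\le2|h|^2. \tag{12}$$
Suppose that an agent with heading $x$ is shown a small value $a$ and turns by $u(y)$. By (12), its next heading has mean
$$r\,\mathbb E\big[u(g)\big(x+\sqrt\lambda\,a\bar g+\sqrt\lambda\,\bar ax^2g\big)\big]+O(|a|^2), \tag{13}$$
uniformly in $x$ and in the function $u$.

**Lemma 6.** *Fix $\lambda'<\lambda_0$. There are $\gamma<1$ and $\delta_0>0$ such that each $\delta\in(0,\delta_0]$ has an $L$ with the following property. If $\lambda\le\lambda'$, and a memoryless agent with any initial heading is shown deterministic values $|a_s|\le\delta$ for $s<2L$, then $|\mathbb Ex_{2L}|\le\gamma\delta$.*

*Proof.* Condition on the seed. Take $L=O(\log(1/\delta))$ with $q^L\le\delta^2$ and $r^L\le\delta^2$.

In the tracking problem, let $h=(b_j\theta_j)_{j\le L}$. Then
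$$\mathbb E\big|\mathbb E[\theta_0^2\mid Y_{1:L}]\big|=\mathbb E_g\big|\mathbb E_\theta[\theta_0^2\ell_h(g)]\big|.$$
The constant and linear terms of $\ell_h$ contribute nothing, by rotation invariance of $\theta$. By (12) and Lemmas 1 and 2, applied to the last $L$ steps,
$$|\mathbb Ex_s^2|\le2L\lambda\delta^2+2\delta^2\le\delta$$
for $L\le s<2L$ and small $\delta$.

Let $\beta_s=|\mathbb Ex_s|/\delta$ and $H(\beta)=r\,\mathbb E|\beta+\sqrt{\lambda'}g|$. The function $\mathbb E|\beta+vg|$ is convex and even in each of $\beta,v\in\mathbb R$, hence nondecreasing on $[0,\infty)$. Averaging (13) over $x_s$ therefore gives
$$\beta_{s+1}\le H(\beta_s)+C\delta,\qquad L\le s<2L.$$
The map $H$ is nondecreasing and $r$-Lipschitz, with $H(1)<1$. So it has a fixed point $\gamma_0<1$. Since $\beta_L\le1/\delta$, we get $\beta_{2L}\le\gamma_0+r^L/\delta+C\delta$. For small $\delta$ this is at most $\gamma=(1+\gamma_0)/2$. ∎

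*Proof of Theorem 6.* **Part 1.** Let $J(b)=\mathbb E|b+g|$, so that $J(0)=\kappa$ and $J'=\phi$. We claim that $J(b)^2<b^2+\kappa^2$ for $b>0$.

For $b\le1$, the bound $\phi(b)\le\kappa b$ gives
$$J(b)^2\le\kappa^2(1+b^2/2)^2\le\kappa^2+\tfrac{5\pi}{16}b^2<\kappa^2+b^2.$$
For $b\ge1$, Gaussian integration by parts gives $\operatorname{Cov}(|b+g|,\operatorname{Re}g)=\phi(b)/2$. Also $\phi(b)\ge\phi(1)\ge3\kappa/4$ by (5). Thus
$$b^2+1-J(b)^2=\operatorname{Var}|b+g|\ge\tfrac12\phi(b)^2\ge\tfrac{9\pi}{128}>1-\kappa^2.$$
This proves the claim. Taking $b=\lambda_c^{-1/2}$ gives $\mathbb E|1+\sqrt{\lambda_c}g|<\sqrt{1+\kappa^2\lambda_c}=1/r$, so $\lambda_0>\lambda_c$.

Finally, $\mathbb E|1+\sqrt\lambda g|=1+\lambda/4+o(\lambda)$ as $\lambda\to0$. Hence $\lambda_0\sim2\sigma^2$ as $\sigma\to0$, while $\lambda_c\sim4\sigma^2/\pi$.

**Part 2.** Use Lemma 6 with $\lambda'=\lambda$. We may assume $\delta\le\delta_0$. Realize the disordered start by beginning with i.i.d. uniform headings at time $-2L$ and making no turns before time $0$. By Hoeffding's inequality, $|m^N_s|\le\delta$ for all $-2L\le s\le0$, except with probability $Ce^{-cN}$.

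Apply Lemma 5 with window $2L$ and $\varepsilon=(1-\gamma)\delta$. By Lemma 6, the first exit occurs at any given $t\ge1$ with probability at most $Ce^{-cN}$. A union bound proves the claim, after decreasing $c$.

**Part 3.** Write $m_t=m_t^N$ and $n_t=\frac1N\sum_i(x^i_t)^2$. Put $\Lambda_0=r\,\mathbb E|1+\sqrt\lambda g|>1$. For the weighted Vicsek rule and small $|m_t|$, (12) and (13) give
$$\mathbb E[m_{t+1}\mid\mathcal F_t]=\Lambda_0m_t+O\big(|m_t|(|m_t|+|n_t|)\big),\qquad\big|\mathbb E[n_{t+1}\mid\mathcal F_t]\big|\le r^4|n_t|+C_3|m_t|.$$
Let $M=(C_3+1)/(1-r^4)$, and let $\tau$ be the exit time from $\{|m|\le\delta,\ |n|\le M\delta\}$. For small $\delta$ there is $\Lambda_1>1$ such that, for $t<\tau$,
$$|m_{t+1}|\ge\Lambda_1|m_t|-|\Delta_{t+1}|,$$
where $\Delta_{t+1}=m_{t+1}-\mathbb E[m_{t+1}\mid\mathcal F_t]$ has conditional second moment at most $1/N$.

Given $\mathcal F_t$, the next headings are independent and have densities bounded below. By the Berry–Esseen theorem, for each $K$ and large $N$, we have $|m_{t+1}|\ge K/\sqrt N$ with conditional probability at least some $p_K>0$. For large $K$, Markov's inequality gives
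$$\sum_{j\ge1}\Lambda_1^{-j}|\Delta_{t+1+j}|\le K/(2\sqrt N)$$
with probability at least $1/2$ given $\mathcal F_{t+1}$. On both events, the exit occurs within $C\log N$ steps. Hence $\mathbb P(\tau>t)\le Ce^{-ct/\log N}$.

By Hoeffding's inequality and the choice of $M$, the probability that $\tau\le N$ and $|n_\tau|>M\delta$ is at most $Ce^{-cN}$. Outside this event, $\tau\le N$ implies $\tau=\tau_\delta$.

**Part 4.** Fix $\lambda'\in(\lambda_c,\lambda_0)$ and take $\gamma,\delta_0$ from Lemma 6. By Corollary 1, choose $\lambda_2\in(\lambda_c,\lambda']$ so that $m^*(\lambda)<\delta_0$ for $\lambda\le\lambda_2$.

Call $\delta$ *eventual* if there are $t_\delta,c,C$ such that $\mathbb P(|m^N_t|>\delta)\le Ce^{-cN}$ for all $N$, all $t\ge t_\delta$, all memoryless team policies and all initial conditions. By Theorem 3, $\delta_0$ is eventual. If $\delta\le\delta_0$ is eventual, then Lemmas 5 and 6, with a union bound over $2L$ times, show that $(1+\gamma)\delta/2$ is eventual. Hence every $\delta>0$ is eventual, which proves the claim. ∎
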